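\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[authoryear,square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{\bf The Price of Group-Strategyproofness in\\ Heterogeneous Facility Location with Limited Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of choosing $k$ out of $m$ facilities and locating them in $[0,1]$, for agents with approval preferences and additive utilities. Deligkas, Filos-Ratsikas and Voudouris gave a strategyproof $2$-approximation of the social welfare, and observed that coalitions can manipulate it. We show that in general this cannot be repaired. If $k=\omega(m^{2/3}\log^{1/3}m)$, then every mechanism that is group-strategyproof, deterministically or in expectation, has approximation ratio at least $(2-o(1))m/k$. This is matched by a lottery that ignores the agents altogether. For universally group-strategyproof mechanisms, we show that the best ratio is $\Theta(\sqrt{m/k})$ whenever $k\geq\sqrt{m\ln(2m)}$. For general $k$ and $m$, under either notion for randomized mechanisms, a constant ratio is possible if and only if $\min\{k,m/k\}$ is bounded. The lower bounds hold even when the positions of the agents are known.
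\end{abstract}

\section{Introduction}
Facility location has served as the main testing ground for approximate mechanism design without money since the work of \citet{PT13}. One attraction of the basic problem is that resistance to coalitions is free: the median mechanism is optimal, and no group of agents can lie in a way that benefits all of its members.

\citet{DFV23} introduced a variant with \emph{limited resources}. The facilities offer different services, each agent approves some of them, and only $k$ of the $m$ facilities can be built. Their $(k,m)$-Middle mechanism builds the $k$ most approved facilities at the midpoint of the segment. For additive utilities it is strategyproof and has approximation ratio $2$, and for $k=1$ it is group-strategyproof. For $2\leq k\leq m-2$, however, they show that two agents can get their losing facilities built by approving each other's. This kind of vote trading is familiar from real decisions about public projects. It raises the question of whether their theorem can be improved, so that a comparable ratio is achieved by a group-strategyproof mechanism. We show that it cannot when $k$ and $m/k$ are both large, and we determine the cost of group-strategyproofness for randomized mechanisms over a wide range of parameters.

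\subsection{Our setting}
Every agent has a position in $[0,1]$ and a set of approved facilities. From each approved facility that is built she gains one minus her distance to it, and these gains add up. The objective is the social welfare. As in \citep{DFV23}, a manipulation counts as successful only if \emph{every} member of the coalition strictly gains. For randomized mechanisms this leads to two notions.
\begin{itemize}
\item \emph{Group-strategyproofness in expectation}: no coalition can increase the expected utility of all its members.
\item \emph{Universal group-strategyproofness}: the mechanism is a probability distribution over deterministic group-strategyproof mechanisms.
\end{itemize}
A deterministic group-strategyproof mechanism has both properties. In contrast to the case of individual manipulations, the second property does not imply the first, since different members can gain in different realizations.

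\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l||c|c|c}
 & Lower bound & Upper bound & Tight bound\\ \hline
Deterministic & $\Omega(\min\{m/k,\sqrt{k/\log k}\})$ & $2k$ & open\\ \hline
In expectation & $\Omega(\min\{m/k,\sqrt{k/\log k}\})$ & $\min\{2k,\,2m/k\}$ & $(2-o(1))\,m/k\ ^{\star}$\\ \hline
Universal & $\Omega(\min\{\sqrt{m/k},\sqrt{k/\log k}\})$ & $\min\{2k,\,8\sqrt{m/k}\}$ & $\Theta(\sqrt{m/k})\ ^{\dagger}$
\end{tabular}
\caption{Approximation ratios of group-strategyproof mechanisms. The first two columns hold for all $2\leq k\leq m$. The entry marked $\star$ requires $k=\omega(m^{2/3}\log^{1/3}m)$, and its lower bound also applies to deterministic mechanisms. The entry marked $\dagger$ requires $k\geq\sqrt{m\ln(2m)}$.}
\label{tab}
\end{table}

\subsection{Discussion of our results}
Table~\ref{tab} summarizes our bounds. We begin with group-strategyproofness in expectation. The \emph{Blind lottery}, which builds $k$ random facilities at a random endpoint, has ratio $2m/k$. Our main result is that for $k=\omega(m^{2/3}\log^{1/3}m)$ it is asymptotically optimal, including the constant $2$ (Corollary~\ref{cor:main}). For example, if a tenth of the facilities can be built and $m\to\infty$, the best ratio tends to $20$, whereas strategyproofness alone allows $2$.

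This is one end of a trade-off. Suppose that a mechanism has ratio $\rho$, and that no coalition can multiply the expected utility of all its members by more than $\gamma$. If $\rho$ is bounded away from $1$ and $\rho=o(\sqrt{k/\log m})$, we prove (Theorem~\ref{thm:main}) that
\[
\gamma\cdot(\rho-1)\ \geq\ (1-o(1))\Big(\frac{2m}{k}-1\Big).
\]
For $\rho\leq 2m/k$, this is matched by randomizing between the Blind lottery and the optimal solution (Theorem~\ref{thm:mix}). The proof needs no anonymity, neutrality or unanimity assumption. Its main step is a peeling argument, which turns a group that could gain on average into a coalition in which everybody gains.

Universally group-strategyproof mechanisms can do quadratically better. We achieve ratio $O(\sqrt{m/k})$ by combining the Blind lottery with a serial dictatorship on a random sample of about $\sqrt{km}$ facilities (Theorem~\ref{thm:ssd}). This is optimal up to a constant factor when $k\geq\sqrt{m\ln(2m)}$ (Theorem~\ref{thm:univ}).

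For smaller $k$ our bounds are not tight. They still show that, under either notion, a constant ratio is achievable exactly when $\min\{k,m/k\}$ is bounded (Corollary~\ref{cor:dich}). Finally, we transfer the results to approval-based committee voting, and observe that the obstacle disappears when agents care only about the closest or the farthest facility.

\subsection{Related Work}
The closest work is that of \citet{DFV23}; our starting points are Theorem~6.1 and Lemma~6.2 of its arXiv version. Their model was extended to fractional preferences by \citet{FL24}, and to candidate locations by \citet{KV25}. Both papers build a single facility. To our knowledge, no lower bound above $2$ was known for group-strategyproof mechanisms in the setting that we study.

Without locations, the problem becomes approval-based committee voting. There, \citet{CKM10} showed that dictatorial rules are group-strategyproof. \citet{CLMP24} proved that for $k\leq m-2$ no unanimous deterministic rule is \emph{strongly} group-strategyproof, a notion that allows indifferent agents to join a coalition. Their proof relies on such agents and on unanimity, neither of which is available to us. \citet{BMS05} studied lotteries over a single alternative under approval preferences axiomatically, including random serial dictatorship. \citet{BEF21} showed, in an allocation problem, that randomizing over priority orders can destroy group-strategyproofness. Our parameter $\gamma$ is a coalitional version of the incentive ratio of \citet{CDZ11}; see \citep{ALV26} for approximate strategyproofness with approval ballots.

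Two of our techniques have precedents elsewhere. Mixing a mechanism with a uniform lottery to obtain a square-root guarantee is a known device in the study of distortion \citep{BCH15}. The union bound in our peeling argument is in the spirit of sample compression \citep{LW86}.

\section{Preliminaries}
There is a set $N$ of agents and a set $[m]=\{1,\dots,m\}$ of facilities, where $m\geq2$ and $1\leq k\leq m$. Agent $i$ has a position $x_i\in[0,1]$ and a nonempty approval set $A_i\subseteq[m]$. An \emph{instance} $I$ lists these for all agents, and $n_j$ denotes the number of agents that approve facility $j$. An \emph{outcome} $(S,\mathbf y)$ consists of a set $S$ of at most $k$ facilities and a location $y_j\in[0,1]$ for each $j\in S$. The utility of agent $i$ is
\[
u_i(S,\mathbf y\,|\,I)=\sum_{j\in S\cap A_i}\big(1-|x_i-y_j|\big).
\]
This is the \emph{sum} class of \citet{DFV23}. Allowing fewer than $k$ facilities only strengthens our lower bounds; our mechanisms can all be taken to build exactly $k$. The social welfare $W(S,\mathbf y\,|\,I)$ is the total utility, and $W^*(I)$ is its maximum over all outcomes.

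A \emph{mechanism} $M$ maps each instance, with any number of agents, to a distribution $M(I)$ over outcomes. Utilities and welfare extend to distributions by taking expectations. The mechanism has \emph{approximation ratio at most $\rho$} if $W(M(I)\,|\,I)\geq W^*(I)/\rho$ for all $I$.

For $\gamma\geq1$, we call $M$ \emph{$\gamma$-group-strategyproof} if the following holds. Whenever $I'$ differs from $I$ only in the reports of a nonempty coalition $C$, some $i\in C$ has
\[
u_i(M(I')\,|\,I)\leq\gamma\cdot u_i(M(I)\,|\,I).
\]
The case $\gamma=1$ is group-strategyproofness in expectation, or simply group-strategyproofness if $M$ is deterministic. Our mechanisms allow both positions and preferences to be misreported. Our lower bounds use only misreports of preferences.

In all our lower bounds the agents are positioned at the endpoints. Given a distribution over outcomes, define the \emph{mass} of facility $j$ at endpoint $e\in\{0,1\}$ as
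\[
z_e(j)=\E\big[\mathbf 1\{j\in S\}\cdot(1-|e-y_j|)\big]\in[0,1],
\]
and write $z_e(B)=\sum_{j\in B}z_e(j)$. An agent $i$ at $e$ has expected utility $z_e(A_i)$. Since $z_0(j)+z_1(j)$ is the probability that $j$ is built, we have
\begin{equation}\label{eq:mass}
z_0([m])+z_1([m])\leq k.
\end{equation}

We use two Chernoff bounds. The second holds for sampling without replacement by Theorem~4 of \citet{H63}, which bounds the moment generating function by that of sampling with replacement.

\begin{lemma}\label{lem:chernoff}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $X$ is binomial with mean $\lambda$, then $\Pr[X\geq(1+\delta)\lambda]\leq e^{-\delta^2\lambda/3}$.
\item[(b)] Let $z\in[0,1]^B$, let $A$ be a uniformly random $t$-subset of $B$, and let $\mu=t\,z(B)/|B|$. Then $\Pr[z(A)\leq(1-\delta)\mu]\leq e^{-\delta^2\mu/2}$.
\end{enumerate}
\end{lemma}

\section{Group-strategyproofness in expectation}\label{sec:exp}
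We start with a mechanism that does not read its input.

\begin{tcolorbox}[title=Blind lottery]
\begin{enumerate}
\item Choose a set of $k$ facilities uniformly at random.
\item Toss a fair coin, and accordingly locate all of them at $0$ or all of them at $1$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:mix}
The Blind lottery is group-strategyproof, both in expectation and universally, and has approximation ratio at most $2m/k$. More generally, for every $\rho\in(1,2m/k]$ there is a $\gamma$-group-strategyproof mechanism with ratio at most $\rho$, where $\gamma=(2m/k-1)/(\rho-1)$.
\end{theorem}

\begin{proof}
Let $\theta=k/(2m)$. The Blind lottery gives agent $i$ expected utility exactly $\theta|A_i|$, wherever she is. Its welfare is therefore $\theta\sum_j n_j\geq\theta W^*(I)$, and no report affects its outcome.

For the second claim, choose $\alpha\in[0,1)$ such that $\alpha+(1-\alpha)\theta=1/\rho$. With probability $\alpha$ return an optimal outcome for the reported instance, and otherwise run the Blind lottery. The ratio is at most $\rho$. Under any reports, the expected utility of agent $i$ lies between $(1-\alpha)\theta|A_i|$ and $|A_i|/\rho$. Since $1-\alpha=(1-1/\rho)/(1-\theta)$, the quotient of these two bounds is $(1/\theta-1)/(\rho-1)$.
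\end{proof}

The rest of this section shows that, when $k$ is large enough, these mixtures are essentially the best that one can do.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/10]$ and $\rho\geq1$, and suppose that
\begin{equation}\label{eq:hyp}
k\geq 3000\,\delta^{-8}\rho^2\ln m.
\end{equation}
If a $\gamma$-group-strategyproof mechanism $M$ has approximation ratio at most $\rho$, then
\[
\gamma\cdot\big((1+\delta)\rho-1\big)\geq(1-6\delta)\Big(\frac{2m}{k}-1\Big).
\]
In particular, if $\gamma=1$ then $\rho\geq(1-7\delta)\cdot 2m/k$.
\end{theorem}

The idea is to divide the agents into groups, each interested in its own block of facilities, and to let every member approve a small random part of the block. By \eqref{eq:mass}, some group is poorly served. If many of its members approve the whole block instead, they dominate the welfare, and $M$ must give the block an average mass of about $1/\rho$ per facility. The misreport conceals their true approval sets, so each of them should receive her share of this mass.

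The difficulty is that the mechanism decides which agents are poorly served after seeing all the approval sets. The identity of the coalition can therefore reveal information about these sets, and a single member who fails to gain ruins the manipulation. We deal with this by removing such members one at a time, and proving that the process stops early.

\paragraph{The instance.} Fix $M$ as in the theorem, and set
\[
b=\lfloor\delta k\rfloor,\quad t=\Big\lfloor\frac{\delta^5k}{48\rho}\Big\rfloor,\quad \beta=\frac tb,\quad s=\Big\lceil\frac{12\ln m}{\delta^2\beta}\Big\rceil,\quad \lambda=\beta s,\quad L=\Big\lceil\frac{\delta s}{4}\Big\rceil.
\]
By \eqref{eq:hyp}, the two quantities that are rounded down are at least $1$. Hence
\begin{equation}\label{eq:par}
b\geq\frac{\delta k}{2},\qquad t\geq\frac{\delta^5k}{96\rho},\qquad 1\leq t\leq b,\qquad s\geq\lambda\geq\frac{12\ln m}{\delta^2}.
\end{equation}
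Choose $\lfloor(m-k)/b\rfloor$ disjoint \emph{blocks} of $b$ facilities from $\{k+1,\dots,m\}$, and assign them to endpoint $0$. Choose $\lfloor m/b\rfloor$ disjoint blocks of $b$ facilities from $[m]$, and assign them to endpoint $1$. The total number $q$ of blocks satisfies $1\leq q\leq 2m$ and
\begin{equation}\label{eq:q}
qb\geq 2m-k-2b\geq(1-2\delta)(2m-k).
\end{equation}
The random instance $I$ has the following agents.
\begin{itemize}
\item There are $D=\lceil2\lambda/\delta\rceil$ \emph{anchor} agents at $0$, each approving $\{1,\dots,k\}$.
\item For each block there is a \emph{group} of $s$ agents, positioned at the endpoint of the block. Each of them approves a uniformly random $t$-subset of the block, independently of all other agents.
\end{itemize}

Consider a group with block $B$ and endpoint $e$, and a subset $C$ of this group. Let $I^C$ be obtained from $I$ by letting every member of $C$ approve exactly $B$, and let $z^C$ denote the masses at endpoint $e$ under $M(I^C)$. The key point is that $z^C$ is a function of the approval sets of the agents \emph{outside} $C$. Put $a=(1-\delta)b/\rho$. We say that $i\in C$ is \emph{unlucky for $C$} if
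\[
z^C(B)\geq a\qquad\text{and}\qquad z^C(A_i)<(1-\delta)\beta a.
\]

Our first lemma holds simultaneously for all starting coalitions, so it can be applied to one that is chosen after seeing $M(I)$.

\begin{lemma}\label{lem:peel}
There is a realization of $I$ with the following two properties.
\begin{enumerate}
\item[(i)] For every facility $j$ and endpoint $e$, at most $(1+\delta)\lambda$ non-anchor agents at $e$ approve $j$.
\item[(ii)] Every subset $C_0$ of a group with $|C_0|\geq2L$ contains a set $C$ with $|C|\geq L$ such that no member of $C$ is unlucky for $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of the $2m$ counts in (i) is either zero or binomial with mean $\lambda$. By Lemma~\ref{lem:chernoff}(a) and \eqref{eq:par}, property (i) fails with probability at most $2m\cdot m^{-4}\leq1/4$.

For (ii), first fix $C$ and $i\in C$, and condition on the approval sets of all agents outside $C$. This determines $z^C$, while $A_i$ remains a uniformly random $t$-subset of $B$. By Lemma~\ref{lem:chernoff}(b), the conditional probability that $i$ is unlucky for $C$ is at most
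\[
p:=\exp\Big(-\frac{\delta^2\beta a}{2}\Big)=\exp\Big(-\frac{\delta^2(1-\delta)t}{2\rho}\Big)\leq\exp\Big(-\frac{\delta^7k}{214\rho^2}\Big)\leq\exp\Big(-\frac{12\ln m}{\delta}\Big),
\]
where we used \eqref{eq:par} and \eqref{eq:hyp}. Since $\beta\geq1/m$, we have $s\leq13\,m\ln m/\delta^2$. Using $\delta\leq1/10$ and $m\geq2$, this gives
\[
\ln s+\frac{8\ln2}{\delta}\leq2\ln m+\frac8\delta\leq\frac{12\ln m}{\delta}.
\]
Therefore $sp\leq2^{-8/\delta}$.

A \emph{chain} consists of a subset $C_0$ of a group together with a sequence $i_1,\dots,i_L$ of distinct members of $C_0$. Write $C_\ell=C_0\setminus\{i_1,\dots,i_\ell\}$, and let $U_\ell$ be the event that $i_\ell$ is unlucky for $C_{\ell-1}$. The chain is \emph{bad} if all of $U_1,\dots,U_L$ occur.

Fix a chain. The event $U_\ell$ is determined by $A_{i_\ell}$ and the approval sets outside $C_{\ell-1}$, that is, by the approval sets outside $C_\ell$. Hence $U_1,\dots,U_{\ell-1}$ are all determined by the approval sets outside $C_{\ell-1}$. Conditioned on these sets, $U_\ell$ has probability at most $p$. So the chain is bad with probability at most $p^L$. There are at most $q\,2^ss^L$ chains, and the probability that some chain is bad is at most
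\[
q\,2^s(sp)^L\leq2m\cdot2^s\cdot2^{-2s}\leq\frac14.
\]

Thus some realization satisfies (i) and has no bad chain. In this realization, start from any $C_0$ as in (ii), and repeatedly remove a member who is unlucky for the current set. Performing $L$ removals would produce a bad chain. So the process stops earlier, at a set $C$ as required.
\end{proof}

From now on $I$ is this realization. Next, we find many members of one group who are poorly served. Define
\[
\bar u=(1+\delta)\,\beta\cdot\frac kq\Big(1-\frac1\rho+\delta\Big)>0.
\]

\begin{lemma}\label{lem:poor}
Some group has at least $2L$ members whose expected utility under $M(I)$ is at most $(1+\delta)\bar u$.
\end{lemma}

\begin{proof}
Let $z$ denote the masses under $M(I)$. Building $\{1,\dots,k\}$ at $0$ shows that $W^*(I)\geq Dk$. By \eqref{eq:mass} and Lemma~\ref{lem:peel}(i), the non-anchor agents have total utility at most $2\lambda k$. Hence $D\,z_0([k])+2\lambda k\geq Dk/\rho$, which gives $z_0([k])\geq k(1/\rho-\delta)$.

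The remaining mass is at most $k(1-1/\rho+\delta)$. The blocks at each endpoint are disjoint, and those at $0$ avoid $[k]$. So some group, with block $B$ and endpoint $e$, has $z_e(B)\leq\frac kq(1-1/\rho+\delta)$. By Lemma~\ref{lem:peel}(i), the total utility of this group is at most $(1+\delta)\lambda\,z_e(B)\leq s\bar u$. By Markov's inequality, at least $\delta s/(1+\delta)\geq0.9\,\delta s$ of its members have utility at most $(1+\delta)\bar u$. Finally, $2L\leq\delta s/2+2\leq0.9\,\delta s$, because $\delta s\geq5$ by \eqref{eq:par}.
\end{proof}

The last lemma shows that the mechanism has to respond to a large coalition.

\begin{lemma}\label{lem:respond}
If $C$ is a subset of a group with block $B$, and $|C|\geq L$, then $z^C(B)\geq a$.
\end{lemma}

\begin{proof}
Since $b\leq k$, we can build all of $B$ at the endpoint of the group, so $W^*(I^C)\geq|C|b$. At each endpoint, each facility is approved by at most $D+2\lambda\leq3\lambda/\delta$ agents outside $C$. By \eqref{eq:mass}, the welfare of $M(I^C)$ in $I^C$ is at most $|C|\,z^C(B)+3\lambda k/\delta$. As $|C|\geq\delta s/4$, the approximation guarantee yields
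\[
z^C(B)\geq\frac b\rho-\frac{3\lambda k}{\delta|C|}\geq\frac b\rho-\frac{12\beta k}{\delta^2}.
\]
Using $\delta k\leq2b$ twice, we get $\beta k=tk/b\leq\delta^4k/(24\rho)\leq\delta^3b/(12\rho)$. So the subtracted term is at most $\delta b/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_0$ be the set of agents given by Lemma~\ref{lem:poor}, and let $C\subseteq C_0$ be given by Lemma~\ref{lem:peel}(ii). Suppose that the true instance is $I$, and that the members of $C$ approve their whole block $B$. By Lemma~\ref{lem:respond} we have $z^C(B)\geq a$. No member is unlucky, so each of them obtains expected utility at least $(1-\delta)\beta a=(1-\delta)^2\beta b/\rho$. Under truthful reporting each of them obtains at most $(1+\delta)\bar u$. Hence
\[
\gamma\geq\frac{(1-\delta)^2\beta b}{\rho(1+\delta)\bar u}=\Big(\frac{1-\delta}{1+\delta}\Big)^2\frac{qb/k}{(1+\delta)\rho-1}\geq(1-4\delta)(1-2\delta)\,\frac{2m/k-1}{(1+\delta)\rho-1},
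\]
by \eqref{eq:q}. This proves the first claim. For $\gamma=1$ it gives $(1+\delta)\rho\geq(1-6\delta)\cdot2m/k$, which implies the second.
\end{proof}

The coalition in the proof has at most $s=O(\delta^{-6}\rho\ln m)$ members. So for constant $\rho$ and $\delta$, the theorem holds even if only coalitions of size $O(\log m)$ can form.

\begin{corollary}\label{cor:main}
Let $M$ be group-strategyproof in expectation, with approximation ratio $\rho$.
\begin{enumerate}
\item[(a)] If $m\to\infty$ and $k=\omega(m^{2/3}\log^{1/3}m)$, then $\rho\geq(2-o(1))\,m/k$.
\item[(b)] For all $2\leq k\leq m$, we have $\rho=\Omega\big(\min\{m/k,\sqrt{k/\log k}\}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), fix $\delta$. Once $m$ is large enough, every $\rho\leq2m/k$ satisfies \eqref{eq:hyp}, so $\rho\geq(1-7\delta)\cdot2m/k$.

For (b), let $m'=\min\{m,k^2\}$. Restrict $M$ to instances in which only facilities of $[m']$ are approved, and delete the other facilities from its outcomes. This gives a mechanism for $m'$ facilities with the same guarantees. Apply Theorem~\ref{thm:main} to it with $\delta=1/10$. Either \eqref{eq:hyp} fails, in which case $\rho=\Omega(\sqrt{k/\log k})$, or $\rho\geq0.6\,m'/k=0.6\min\{m/k,k\}$.
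\end{proof}

\section{Universal group-strategyproofness}\label{sec:univ}
In the previous section we chose the coalition after seeing who is poorly served. For a universally group-strategyproof mechanism, this choice would have to depend on the random bits of the mechanism, and the approximation guarantee would no longer apply to the resulting instance. The following mechanism shows that the difference is real. Let $r=\lfloor\sqrt{km}\rfloor$, so that $k\leq r\leq m$.

\begin{tcolorbox}[title=Sampled Serial Dictatorship (SSD)]
With probability $1/2$ run the Blind lottery. Otherwise:
\begin{enumerate}
\item Draw a uniformly random set $R$ of $r$ facilities and, independently, a uniformly random order of the agents. Let $S=\varnothing$.
\item For each agent $i$ in this order, add the facilities of $A_i\cap R$ to $S$ by increasing index, stopping as soon as $|S|=k$.
\item If $|S|<k$, complete $S$ with the lowest-indexed remaining facilities of $R$. Locate every facility of $S$ at $1/2$.
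\end{enumerate}
\end{tcolorbox}

The purpose of the sample is to keep the first few agents from using up the resources before a popular facility is requested.

\begin{theorem}\label{thm:ssd}
SSD is universally group-strategyproof and has approximation ratio at most $4m/r\leq8\sqrt{m/k}$.
\end{theorem}

\begin{proof}
Fix $R$ and the order, and let $i$ be the first member of a coalition in this order. The agents before her select the same set $S_0$ whether or not the coalition misreports. In both cases the outcome is a $k$-set $S$ with $S_0\subseteq S\subseteq R$, located at $1/2$. The truthful outcome maximizes $|S\cap A_i|$ among such sets, so $i$ cannot gain.

For the ratio, let $\sigma=r/m$ and $V=\sum_jn_j=\sum_i|A_i|$. Consider the serial branch and a facility $j$ with $n_j\geq1$. Let $X$ be the sum of $|(A_i\cap R)\setminus\{j\}|$ over all agents $i$ up to and including the first one who approves $j$. If $j\in R$ and $X<k$, then $j$ is built. A given agent appears in this sum with probability $1/n_j$ if she approves $j$, and with probability $1/(n_j+1)$ otherwise. Conditioned on $j\in R$, any other facility lies in $R$ with probability $(r-1)/(m-1)\leq\sigma$. Thus $\E[X\mid j\in R]\leq\sigma V/n_j$, and Markov's inequality gives
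\[
n_j\cdot\Pr[j\text{ is built}]\geq\sigma n_j-\sigma^2V/k.
\]
This inequality also holds when $n_j=0$.

Let $O$ be the set of facilities in an optimal outcome, so that $|O|\leq k$ and $\sum_{j\in O}n_j\geq W^*(I)$. A facility at $1/2$ gives at least $1/2$ to each agent who approves it. Summing over $O$, the serial branch has expected welfare at least $\frac12(\sigma W^*(I)-\sigma^2V)$. The Blind lottery has expected welfare $\frac{k}{2m}V\geq\frac12\sigma^2V$. The average of the two is at least $\sigma W^*(I)/4$.
\end{proof}

The matching lower bound uses coalitions that are fixed in advance.

\begin{theorem}\label{thm:univ}
Every universally group-strategyproof mechanism has approximation ratio at least $s/26$, where
\[
s=\Big\lfloor\sqrt{\min\{m/k,\ k/\ln(2k)\}}\Big\rfloor.
\]
In particular, the best ratio is $\Theta(\sqrt{m/k})$ whenever $k\geq\sqrt{m\ln(2m)}$.
\end{theorem}

\begin{proof}
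Note that $1\leq s\leq k$. Let $q=\lfloor m/k\rfloor\geq s^2$, $t=\lfloor k/s\rfloor$ and $b=st\in[k/2,k]$. Take disjoint blocks $B_1,\dots,B_q$ of $b$ facilities. In the random instance $I$ there are $q$ groups of $s$ agents, all at $0$. The approval sets in group $g$ form a uniformly random ordered partition of $B_g$ into sets of size $t$, independently across groups. Let $I^g$ be obtained by letting all members of group $g$ approve $B_g$.

Fix a deterministic group-strategyproof mechanism $M$. Let $w_g$ and $a_g$ be the mass of $B_g$ at $0$ under $M(I)$ and $M(I^g)$, respectively, and let $a=8s\ln(2s)$. Condition on the partitions of the groups other than $g$, which determine $M(I^g)$, and suppose that $a_g\geq a$. By Lemma~\ref{lem:chernoff}(b), a given member of group $g$ has true utility at most $a_g/(2s)$ for $M(I^g)$ with probability at most $e^{-a_g/(8s)}\leq1/(2s)$. So with probability at least $1/2$, all members would obtain more than $a_g/(2s)$ by misreporting. In that case one of them must obtain at least this much in $M(I)$, and hence $w_g\geq a_g/(2s)$.

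Consequently $\E[w_g]\geq(\E[a_g]-a)/(4s)$. Since $\sum_gw_g\leq k$ by \eqref{eq:mass}, we obtain
\begin{equation}\label{eq:avg}
\frac1q\sum_{g=1}^q\E[a_g]\leq a+\frac{4sk}{q}.
\end{equation}

Now let $M$ be drawn from a universally group-strategyproof mechanism with ratio $\rho$. Inequality \eqref{eq:avg} remains true when the expectation is also over $M$. We have $W^*(I^g)\geq sb$. The welfare of $M(I^g)$ in $I^g$ is at most $sa_g+k$, because every facility outside $B_g$ has at most one approver. Hence $\E[a_g]\geq b/\rho-k/s$ for every $g$. Together with \eqref{eq:avg}, $s^2\ln(2s)\leq k$ and $s^2\leq q$, this gives
\[
\frac{k}{2\rho}\leq\frac b\rho\leq8s\ln(2s)+\frac{4sk}{q}+\frac ks\leq\frac{13k}{s}.
\]
If $k\geq\sqrt{m\ln(2m)}$, then $s=\lfloor\sqrt{m/k}\rfloor$, and Theorem~\ref{thm:ssd} supplies the matching upper bound.
\end{proof}

\section{Extensions}
\paragraph{Few facilities.} When $k$ is small, we can prevent vote trading by letting the agents decide on one facility only.

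\begin{tcolorbox}[title=One-Choice Middle mechanism]
\begin{enumerate}
\item Choose facilities $1,\dots,k-1$, together with the most approved facility among $k,\dots,m$, breaking ties by index.
\item Locate all of them at $1/2$.
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:one}
The One-Choice Middle mechanism is group-strategyproof and has approximation ratio at most $2k$.
\end{lemma}

\begin{proof}
We argue as \citet{DFV23} do for $k=1$. Suppose that a coalition changes the elected facility from $j$ to $j'$, and that all members gain. Then all of them approve $j'$ and none approves $j$. Their misreports can neither raise the count of $j'$ nor lower the count of $j$, so $j$ still beats $j'$, a contradiction. The mechanism always builds a most approved facility, so its welfare is at least $\frac12\max_jn_j\geq W^*(I)/(2k)$.
\end{proof}

Combining this with Theorem~\ref{thm:mix}, Corollary~\ref{cor:main}(b) and Theorem~\ref{thm:univ} gives the following.

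\begin{corollary}\label{cor:dich}
Over any family of pairs $(k,m)$, the best ratio of mechanisms that are group-strategyproof in expectation is bounded if and only if $\min\{k,m/k\}$ is bounded. The same holds for universally group-strategyproof mechanisms.
\end{corollary}

\paragraph{Committee voting.} A randomized committee rule maps the approval sets to a distribution over $k$-sets $S$, and agent $i$ has utility $|S\cap A_i|$.

\begin{corollary}
For committee rules, the best approximation of the social welfare is $(1-o(1))\,m/k$ under group-strategyproofness in expectation, if $k=\omega(m^{2/3}\log^{1/3}m)$. It is $\Theta(\sqrt{m/k})$ under universal group-strategyproofness, if $k\geq\sqrt{m\ln(2m)}$.
\end{corollary}

\begin{proof}
Given a committee rule with ratio $\rho$, build its committee at a uniformly random endpoint. Every agent obtains exactly half of her expected committee utility. For a fixed endpoint, she obtains a nonnegative multiple of it that does not depend on the reports. So the resulting mechanism inherits either incentive property, and has ratio at most $2\rho$. The lower bounds follow from Corollary~\ref{cor:main}(a) and Theorem~\ref{thm:univ}. The upper bounds are attained by a uniformly random committee and by the committee of SSD, whose analysis applies with the factors $1/2$ due to locations removed.
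\end{proof}

\paragraph{Other utility classes.} \citet{DFV23} also consider agents whose utility is the maximum, or the minimum, of $\mathbf 1\{j\in A_i\}(1-|x_i-y_j|)$ over the facilities $j$ of a $k$-set $S$. Our lower bounds do not extend to these classes.

\begin{lemma}
For each of these two classes and all $k$ and $m$, there is a deterministic group-strategyproof mechanism with approximation ratio at most $2$.
\end{lemma}

\begin{proof}
Say that $S$ \emph{satisfies} $i$ if $S\cap A_i\neq\varnothing$ in the first class, and if $S\subseteq A_i$ in the second. By exhaustive search, find a $k$-set that satisfies the most agents, breaking ties in a fixed order, and build it at $1/2$. Agent $i$ obtains $1-|x_i-1/2|\geq1/2$ if she is satisfied, and $0$ otherwise. Group-strategyproofness follows as in Lemma~\ref{lem:one}, with $k$-sets in place of facilities. The ratio follows because the welfare of any outcome is at most the number of agents that it satisfies.
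\end{proof}

\section{Conclusion and open problems}
When $k$ is large enough relative to $m$, a mechanism that is group-strategyproof in expectation gains asymptotically nothing, in the worst case, from listening to the agents. A universally group-strategyproof one gains a square root, and no more.

Two gaps remain. First, when $m$ is much larger than $k$, the best ratio lies between $\Omega(\sqrt{k/\log k})$ and $2k$. Our constructions stop near $\sqrt k$, since each agent must approve at most about a $1/\rho$ fraction of her block, and must still meet the $1/\rho$ fraction that the mechanism builds. Second, our tight upper bounds use randomization. For $k=m/2$, we know only that the best deterministic ratio lies between $4-o(1)$ and $m$. It would be interesting to decide whether it is bounded.

\end{document}
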